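\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Or}{\mathsf{Opt}}
\newcommand{\T}{^\top}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OGE}{\texttt{OGE}}
\newcommand{\RG}{\texttt{RFWG}}
\newcommand{\RW}{\texttt{RFWW}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Fixed-Budget Best-Arm Identification\\ with an Optimization Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fixed-budget best-arm identification (BAI), an agent must find the best of $K$ arms from a given number of noisy observations. Linear structure makes this statistically feasible even when $K$ is exponential in the dimension $d$, but the algorithms with the best guarantees enumerate the arms. We determine what can be achieved when the arms are available only through $Q$ calls to a linear optimization oracle. Let $k=\min\{d,\log K\}$. For $Q$ between $\mathrm{poly}(d,\log(1/\delta))$ and $e^{ck}$, the minimax budget for gap $\Delta$ and error probability $\delta$ is
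\[
\Theta\left(\frac{dk}{\Delta^2}\Big(1+\frac{\log(1/\delta)}{\log Q}\Big)\right).
\]
Thus polynomial time suffices for the $d\log K$ rate of enumeration, while the error exponent must shrink by a factor of $k/\log Q$. We also give a polynomial-time algorithm with an instance-dependent, Gaussian-width guarantee. Its exponent is within a factor of $(k/\log Q)^2$ of the instance-optimal rate, up to a logarithm, and the square is necessary. The minimax guarantee extends to generalized linear models.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\emph{Best-arm identification} (BAI) asks an agent to find, by experimenting, the action with the highest mean reward. In the \emph{fixed-budget (FB)} version \citep{audibert}, the number of experiments is set in advance and the agent is judged by its probability of error. In the \emph{fixed-confidence (FC)} version, that probability is set in advance and the agent is judged by the number of experiments.

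In a \emph{linear} bandit \citep{soare}, the $K$ arms are vectors in $\R^d$ and share one reward parameter. A budget of order $d\log K/\Delta^2$ then resolves a gap of $\Delta$, so the arms can be paths, matchings, or slates. However, the algorithms that attain such bounds process the arms one by one. \texttt{GSE} \citep{azizi} and \texttt{OD-LinBAI} \citep{yang} compute a G-optimal design over all arms. \texttt{Peace} \citep{katz} has a finer guarantee, based on the Gaussian width, and its computational cost was one motivation for \texttt{GSE}. A large arm set usually comes with a solver for linear objectives, and with little else. A G-optimal design requires maximizing a convex quadratic, which such a solver does not do, and the usual substitute \citep{awerbuch} costs a factor of $d$ in the budget. Which guarantees can be attained by a tractable algorithm?

We answer this question for algorithms that access the arms through $Q$ calls to a linear optimization oracle. Let $k=\min\{d,\log K\}$ and $\kappa=1+k/\log Q$. We describe our algorithm in Section~\ref{sec:alg}. In Section~\ref{sec:lin}, we show that the minimax budget is of order $d(k+\kappa\log(1/\delta))/\Delta^2$, with upper and lower bounds that match up to universal constants. To our knowledge, this gives the first oracle-efficient algorithm with the $d\log K$ rate on general arm sets. We then show that, relative to the instance-dependent guarantee of \texttt{Peace}, the price of the oracle is $\kappa$ in the width term and $\kappa^2$ in the exponent, up to logarithms. We also settle two questions of \citet{katz}: whether efficient algorithms must have a worse dependence on $\delta$, and whether their design problem is convex. Section~\ref{sec:glm} treats generalized linear models (GLMs). All upper bounds rest on Section~\ref{sec:design}, where we compute designs by querying the oracle in random directions. Section~\ref{sec:related} compares with earlier work.

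\section{Problem Formulation}
\label{sec:setting}

The arm set $\X\subset\R^d$ has at most $K$ elements and spans $\R^d$, where $d\ge2$. Pulling arm $x$ yields $\ip{x}{\theta_*}$ plus independent, centered, $\sigma^2$-sub-Gaussian noise. The best arm $x_*$ is unique. The gap of arm $x$ is $\Delta_x=\ip{x_*-x}{\theta_*}$, and $\dmin=\min_{x\neq x_*}\Delta_x$. After at most $B$ pulls, the agent returns an arm $\zeta$. Its probability of error is $\delta=\Pr(\zeta\ne x_*)$.

The agent is not given $\X$. It may make at most $Q$ calls to an \emph{oracle}
\[
\Or(u)\in\arg\max_{x\in\X}\ip{x}{u},\qquad u\in\R^d,
\]
whose measurable tie-breaking rule is part of the instance. It may pull or return any arm that the oracle has produced. Calls and pulls can be randomized and interleaved adaptively. Running time counts real arithmetic operations and Gaussian draws.

We use natural logarithms, and write
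\[
k=\min\{d,\log K\},\qquad \kappa_m=1+\frac{k}{\log m},\qquad \|x\|_\Sigma^2=x\T\Sigma x .
\]
The letters $g,g_1,g_2,\dots$ denote independent standard Gaussian vectors. The constants $c,C>0$ are universal and may change from line to line, and $m_0$ is a large universal constant. A \emph{design} on $S\subseteq\X$ is a distribution $\lambda$ on $S$. We refer to it by its matrix $V=\sum_x\lambda_xxx\T$, and algorithms store both.

\section{Oracle Gap Estimation}
\label{sec:alg}

An oracle does not let us delete arms. So our algorithm, Oracle Gap Estimation (\OGE), keeps all of them and asks for less accuracy on those that look bad. Algorithm~\ref{alg:oge} gives the pseudo-code. Its outer loop is an FB version of the loop that \citet{katz} use for combinatorial bandits. The new part is the design step. Each of the $s$ stages has budget $n=\lfloor B/s\rfloor$ and proceeds as follows.

\noindent\textbf{Weighting.} The previous estimate $\hat\theta$ and its leader $\hat x=\Or(\hat\theta)$ define estimated gaps $\hat\Delta_x=\ip{\hat x-x}{\hat\theta}\ge0$. These are never listed. The stage aims to estimate $\ip{x-\hat x}{\theta_*}$ to within a small multiple of $\eps+\hat\Delta_x$, for all $x$.

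\noindent\textbf{Design.} We compute a design $V$ by one of two routines from Section~\ref{sec:design}. \RG\ targets the G-optimal criterion and ignores the weights. \RW\ targets the weighted Gaussian width. In both, a parameter $m$ controls the number of oracle calls.

\noindent\textbf{Exploration.} We round $V$ to at most $n$ pulls $X_1,X_2,\dots$ with $\sum_jX_jX_j\T\succeq nV/2$. This can be done in polynomial time whenever $n\ge180d$ \citep{allenzhu}.

\noindent\textbf{Estimation.} We fit $\hat\theta$ to the observations of this stage and update the leader.

\begin{algorithm}[tb]
\caption{\OGE: Oracle Gap Estimation}
\label{alg:oge}
\textbf{Input}: budget $B$, number of stages $s$, effort parameter $m$\\
\textbf{Initialization}: $\hat\theta\gets0$, $\hat x\gets\Or(0)$
\begin{algorithmic}[1]
\FOR{$t=1,\dots,s$}
\STATE \textbf{Weighting}: $\eps\gets2^{1-t}$
\STATE \textbf{Design}: $V\gets\RG(m)$ or $V\gets\RW(m,\hat\theta,\hat x,\eps)$
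\STATE \textbf{Exploration}: pull at most $\lfloor B/s\rfloor$ arms by rounding $V$
\STATE \textbf{Estimation}: $\hat\theta\gets$ least squares on this stage, $\hat x\gets\Or(\hat\theta)$
\ENDFOR
\STATE \textbf{Output}: $\zeta=\hat x$
\end{algorithmic}
\end{algorithm}

\section{Linear Model}
\label{sec:lin}

We first determine the minimax budget and then turn to instance-dependent bounds. The proofs are sketched in Section~\ref{sec:sketch} and given in Appendix~\ref{app:lin}.

\subsection{Minimax Analysis}

\begin{theorem}\label{thm:upper}
Let $m\ge100$. \OGE\ with $s=1$ and \RG\ makes $O(md\log d)$ oracle calls and runs in time polynomial in $m$, $d$, and $B$. If $B\ge Cd(1+\sigma^2k/\dmin^2)$, then
\begin{equation}\label{eq:upper}
\delta\le2\exp\left(\frac{-B\dmin^2}{C\sigma^2d\kappa_m}\right)+Cd\log(d)\,e^{-\sqrt m}.
\end{equation}
The same holds with any $\Delta>0$ in place of $\dmin$ and $\Pr(\Delta_\zeta\ge\Delta)$ in place of $\delta$.
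\end{theorem}

The algorithm does not need to know $K$, $\sigma$, or $\dmin$. The budget at which \eqref{eq:upper} takes effect does not depend on $m$. Additional computation improves the exponent, and does so only logarithmically. No algorithm can do better.

\begin{theorem}\label{thm:lower}
Let $d\le Q\le e^{ck}$, $\delta\le1/4$, and $\Delta>0$. There is a family of instances with at most $K$ arms, $\mathcal N(0,\sigma^2)$ noise, and all nonzero gaps in $[\Delta,100\sqrt d\Delta]$, such that any algorithm that makes at most $Q$ oracle calls and errs with probability at most $\delta$ on each of them has
\begin{equation}\label{eq:lower}
B\ge\frac{c\sigma^2dk}{\Delta^2}\left(1+\frac{\log(1/\delta)}{\log Q}\right).
\end{equation}
\end{theorem}

The algorithm in Theorem~\ref{thm:lower} may be fully adaptive and may compute without limit between calls. Now let $B^*$ be the smallest budget with which some algorithm with $Q$ calls has error at most $\delta$ on all instances with $\dmin\ge\Delta$.

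\begin{cor}\label{cor:minimax}
If $\Delta\le\sigma$, $\delta\le1/4$, and $C(d+\log(1/\delta))^4\le Q\le e^{ck}$, then
\[
B^*=\Theta\left(\frac{\sigma^2dk}{\Delta^2}\Big(1+\frac{\log(1/\delta)}{\log Q}\Big)\right).
\]
\end{cor}

At $Q=e^{ck}$, this is $\sigma^2d(k+\log(1/\delta))/\Delta^2$, the budget guaranteed by an exact G-optimal design. When $Q$ is polynomial in $d$, that guarantee survives for polynomially small $\delta$. It fails for exponentially small $\delta$, because the best exponent is smaller by a factor of $k/\log d$. This factor can be as large as $d/\log d$.

\subsection{Instance-Dependent Analysis}

For a spanning subset $S\subseteq\X$, let $Z_S=\{(x-x')/(\Delta_x+\Delta_{x'}):x,x'\in S,\ x\ne x'\}$ and
\[
\rho(S)=\inf_V\max_{z\in Z_S}\|z\|_{V^{-1}}^2,\qquad
\gamma(S)=\inf_V\Big(\E\max_{z\in Z_S}\ip{z}{V^{-1/2}g}\Big)^2,
\]
where $V$ ranges over invertible designs on $S$. The convex hull of $Z_\X$ is that of the vectors $\pm(x_*-x)/\Delta_x$. So $\rho(\X)$ is the quantity $\rho^*$ that governs the optimal FC sample complexity \citep{soare,fiez}. Likewise, $\gamma(\X)$ is within a constant factor of the complexity $\gamma^*+\rho^*$ of \texttt{Peace}. We always have $\gamma(S)\le4k\rho(S)$. Define
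\[
H_m(S)=\gamma(S)+\rho(S)\log m,\qquad
H=\min\Big\{\kappa_mH_m(\X),\ \max_SH_m(S)\Big\}.
\]

\begin{theorem}\label{thm:inst}
Suppose that all gaps are at most $1$, $2^{-s}<\dmin$, and $m\ge m_0+d$. \OGE\ with \RW\ makes at most $s^2m^C$ oracle calls and runs in time polynomial in $m$, $s$, and $B$. If $B\ge Cs(d+\sigma^2H)$, then
\[
\delta\le2s\exp\left(\frac{-B\log m}{Cs\sigma^2H}\right)+se^{-m}.
\]
\end{theorem}

The first term in $H$ compares \OGE\ with the best design on all arms. It gives $H/\log m\le4\kappa_m^2\rho^*$. The second term removes the leading factor $\kappa_m$ unless deleting arms makes the problem much harder. It is $O(d(k+\log m)/\dmin^2)$ by the Kiefer--Wolfowitz theorem \citep{kw}. The next result shows that neither term can be improved in general, apart from the dependence on $s$.

\begin{cor}\label{cor:inst}
Every instance of Theorem~\ref{thm:lower} has $\rho^*\le Cd/(\kappa_Q\Delta^2)$. Hence, on this family, \eqref{eq:lower} implies $B\ge c\sigma^2\kappa_Q^2\,\rho^*\log(1/\delta)$ and
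\[
B\ge c\sigma^2\max\Big\{\kappa_QH_Q(\X),\ \max_SH_Q(S)\Big\}\left(1+\frac{\log(1/\delta)}{\log Q}\right).
\]
\end{cor}

\citet{katz} also study a \emph{combinatorial} setting, where the agent pulls coordinates $e_1,\dots,e_d$ and the oracle optimizes over candidates in $\{0,1\}^d$. Up to logarithms, their enumerative algorithm needs $\gamma^*+\rho^*\log(1/\delta)$ pulls and their oracle-based one needs $(\gamma^*+\rho^*)\log(1/\delta)$, each with probability $1-O(\delta)$. They ask whether this loss is necessary. The answer depends on how the number of calls may grow with $1/\delta$.

\begin{prop}\label{prop:comb}
Consider the combinatorial setting with $\mathcal N(0,1)$ noise.

(a) Under the gap assumptions of Theorem~\ref{thm:inst}, error $\delta$ is achievable with budget $Cs(d+\gamma^*+\rho^*\log(ds/\delta))$ and $\mathrm{poly}(d,s,1/\delta)$ oracle calls.

(b) Let $d=a^3$, $q\le a/2$, and $q!\ge8Q$, for positive integers $a$ and $q$. There is a family of instances with $\rho^*\le Cqd^{1/3}$ and $\gamma^*\le Cd\log d$, on which error $\delta\le1/4$ with $Q$ calls requires $B\ge d^{2/3}\log(1/\delta)/8$.
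\end{prop}

Take $\delta=e^{-d}$ and $Q=\mathrm{poly}(d,\log(1/\delta))$ in (b). The required budget then exceeds $\gamma^*+\rho^*\log(1/\delta)$ by a factor of $\Omega(d^{1/3}/\log d)$. This applies also to FC algorithms with high-probability bounds on pulls and calls, since they can be truncated.

\subsection{Proof Sketch}
\label{sec:sketch}

We cannot find the arm whose estimate has the largest variance. Instead, we control the arms that the oracle returns in random directions. The other arms rarely win in such directions, and this limits how long they can be.

\begin{lemma}\label{lem:cert}
Let $\Sigma\succeq0$, $u\sim\mathcal N(0,\Sigma)$, $r>0$, and $m\ge100$. If $\Pr(\|\Or(u)\|_\Sigma>r)\le m^{-1/2}$, then
\[
\E\max_{x\in\X}|\ip xu|\le Cr\sqrt k\qquad\text{and}\qquad\max_{x\in\X}\|x\|_\Sigma\le Cr\sqrt{\kappa_m}.
\]
\end{lemma}

The first bound is the same as if \emph{every} arm had norm at most $r$. Only the second pays for the unseen arms. The estimation error is governed by the first quantity plus $\sqrt{\log(1/\delta)}$ times the second, which gives Theorem~\ref{thm:upper}. A union bound over the arms would lose another factor of $\kappa_m$ in the budget.

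For the lower bound, we take unit vectors whose convex hull contains a ball of radius about $\sqrt{k/d}$. A random arm of length about $\sqrt{\kappa_Q}$ is then unlikely to answer any of $Q$ calls. Since this arm is long, a small change of $\theta_*$ makes it the best, and this change is hard to detect with the short arms. This costs one factor of $\kappa_Q$. Hiding a set of long, informative arms in the same way costs the second factor in Corollary~\ref{cor:inst}.

\section{Generalized Linear Model}
\label{sec:glm}

Now let the mean reward be $h(\ip x{\theta_*})$ for a known function $h$. We assume that all $\ip x{\theta_*}$ lie in a known closed interval $J$, on which $h'\ge\cmin>0$ and $|h''|\le c_2$. Gaps are measured before applying $h$. Let $\ell$ equal $h^{-1}$ on $h(J)$, continued along its tangent lines outside. We run one stage with the design $\lambda$ of \RG, whose support has size $p=O(d\log d)$. We pull each support arm $n_x=\lceil B(\lambda_x+1/p)/4\rceil$ times, record its mean reward $\bar y_x$, and return $\Or(\hat\theta)$ for
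\begin{equation}\label{eq:glm}
\hat\theta=\Big(\sum_xn_xxx\T\Big)^{-1}\sum_xn_x\,\ell(\bar y_x)\,x .
\end{equation}

\begin{theorem}\label{thm:glm}
Let $m\ge100$. With the estimate \eqref{eq:glm}, the bound \eqref{eq:upper} holds with $\sigma/\cmin$ in place of $\sigma$, provided that
\[
B\ge C\left(d\log d+\frac{\sigma^2dk}{\cmin^2\dmin^2}+\frac{(\sigma c_2d\log d)^2}{\cmin^4}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:glm}. The last term does not depend on the gap. Theorem~\ref{thm:lower} applied to $h(t)=\cmin t$ shows that the gap-dependent term and the exponent cannot be improved over this class of models.

\section{Optimal Allocation with an Oracle}
\label{sec:design}

Both routines are Frank--Wolfe methods in which the search for the next arm is replaced by sampling. Their guarantees are proved in Appendix~\ref{app:design}.

\subsection{G-Optimal Criterion}

\RG\ (Algorithm~\ref{alg:rg}) uses the initialization of \citet{kumar} and the classical rank-one update \citep{fedorov}. It stops when $m$ random directions reveal no poorly covered arm.

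\begin{algorithm}[tb]
\caption{Randomized Frank--Wolfe, G-optimal criterion (\RG)}
\label{alg:rg}
\begin{algorithmic}[1]
\FOR{$i=1,\dots,d$}
\STATE Choose $u_i\ne0$ orthogonal to $b_1,\dots,b_{i-1}$
\STATE $b_i\gets$ whichever of $\Or(u_i),\Or(-u_i)$ has the larger $|\ip{\cdot}{u_i}|$
\ENDFOR
\STATE $V\gets\frac1d\sum_ib_ib_i\T$
\LOOP
\STATE Call the oracle on $m$ independent draws from $\mathcal N(0,V^{-1})$
\STATE \textbf{if} an answer $x$ has $\|x\|^2_{V^{-1}}>4d$ \textbf{then} $V\gets\frac{dV+xx\T}{d+1}$ \textbf{else return} $V$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rg}
\RG\ makes at most $2d\log(4d)$ updates. For $m\ge100$, with probability at least $1-Cd\log(d)e^{-\sqrt m}$, its output satisfies
\[
\E\max_{x\in\X}|\ip x{V^{-1/2}g}|\le C\sqrt{dk}\qquad\text{and}\qquad\max_{x\in\X}\|x\|^2_{V^{-1}}\le Cd\kappa_m .
\]
\end{lemma}

\subsection{Gaussian-Width Criterion}

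Fix a stage of \OGE. For $S\subseteq\X$ and $V\succ0$, define
\[
\psi_S(u)=\max_{x\in S}\frac{|\ip{x-\hat x}{u}|}{\eps+\hat\Delta_x},\qquad
f_S(V)=\E\max_{j\le m}\psi_S(V^{-1/2}g_j),\qquad f=f_\X .
\]
The maximum over $m$ draws lets one objective control both the width and the largest variance. Let $G=[g_1,\dots,g_m]$ and $\Psi(G)=\max_j\psi_\X(V^{-1/2}g_j)$. The gradient of $f$ at $V$ is described by
\[
W=\E\big[\Psi(G)(GG\T-mI)\big]\big/f(V).
\]

\begin{lemma}\label{lem:convex}
(a) For every $m\ge1$ and every seminorm in place of $\psi_S$, the function $f_S$ is convex and nonincreasing in the semidefinite order, and $f_S(aV)=a^{-1/2}f_S(V)$.

(b) $W\succeq0$ and $\tr W=1$. For symmetric $E$,
\[
1-\tfrac12\tr(WE)\le\frac{f(V^{1/2}(I+E)V^{1/2})}{f(V)}\le1-\tfrac12\tr(WE)+Cm\|E\|_F^2 .
\]
The left inequality holds when $I+E\succ0$, and the right one when $\|E\|_F\le1/2$.
\end{lemma}

Part (a) with $m=1$ implies that the design objective of \texttt{Peace} is convex. \citet{katz} proved convexity for diagonal designs and conjectured it in general.

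\RW\ is Algorithm~\ref{alg:rw}. There, $x(G)$ is an arm that attains $\Psi(G)$ up to a factor of $1-\eta$, where $\eta=m^{-18}$. Appendix~\ref{app:design} shows how to compute $x(G)$ and $\hat W$. We have not optimized the exponents.

\begin{algorithm}[tb]
\caption{Randomized Frank--Wolfe, width criterion (\RW)}
\label{alg:rw}
\begin{algorithmic}[1]
\STATE $\alpha\gets m^{-8}$, $V_0\gets\RG(m^4)$, $U\gets V_0$
\FOR{at most $m^9$ rounds}
\STATE $V\gets(V_0+U)/2$
\STATE Compute an estimate $\hat W\succeq0$ of $W$, and set $\Sigma\gets V^{-1/2}\hat WV^{-1/2}$
\STATE List $\hat x$, the support of $V_0$, and $m^{20}$ independent draws of each of $\Or(\Sigma^{1/2}g)$ and $x(G)$
\STATE \textbf{if} a listed $x$ has $\|x\|_\Sigma>2$ \textbf{then} $U\gets(1-\alpha)U+\alpha xx\T$ \textbf{else break}
\ENDFOR
\STATE \textbf{return} $V$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rw}
Let $m\ge m_0+d$ and $\eps\le1$. \RW\ uses at most $m^C\log(2/\eps)$ calls and operations. If $\max_x\hat\Delta_x\le2$, then with probability at least $1-e^{-m}$ its output $V$ has both of the following properties.

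(a) $f(V)\le C\sqrt{\kappa_m}\,f(A)$ for every invertible design $A$ on $\X$.

(b) There is a spanning set $Y\subseteq\X$ that contains $\hat x$, such that $f(V)\le Cf_Y(A)$ for every invertible design $A$ on $Y$.
\end{lemma}

\section{Related Work}
\label{sec:related}

\texttt{GSE} \citep{azizi} has error exponent of order $B\dmin^2/(\sigma^2d\log K)$. Its $\log K$ counts elimination stages, and \texttt{OD-LinBAI} \citep{yang} reduces it to $\log d$. Both need time at least linear in $K$. Theorem~\ref{thm:upper} matches or improves the exponent of \texttt{GSE}, up to a constant, in time that does not depend on $K$. Theorem~\ref{thm:lower} shows that, for such algorithms and $K\le e^d$, a factor of $\log K/\log Q$ returns for a computational reason.

\texttt{Peace} \citep{katz} is the closest work. We take from it the width criterion, the weights $\eps+\hat\Delta_x$, and the use of bisection to evaluate a ratio. Its oracle-based version needs the measurements to be coordinates. The efficient algorithms of \citet{wagenmaker} and \citet{tzeng} need semi-bandit feedback, where the design matrix is also diagonal. \citet{tzeng} study the expected FC sample complexity as $\delta\to0$, which our lower bounds do not address. \citet{du} give polynomial-time FC algorithms for combinatorial arms with bandit feedback.

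Without computational constraints, \citet{balagopalan} convert FC guarantees to FB ones. \citet{maiti} show that the Gaussian width characterizes fixed designs for finding a near-optimal arm. They also prove adaptive lower bounds of order $dk$ for that task on the hypercube and, up to a logarithm, on subsets of a fixed size.

On general arm sets, an oracle can compute a barycentric spanner \citep{awerbuch}, which leads to a budget of order $\sigma^2d^2(k+\log(1/\delta))/\Delta^2$. \citet{hazankarnin} use spanners that cover most of a log-concave distribution, an idea related to our stopping test. They and \citet{gopalan} obtain efficient algorithms with regret $d\sqrt T$ up to logarithms, which corresponds to a budget of $d^2/\Delta^2$. We replace $d^2$ by $dk$. Appendix~\ref{app:regret} does the same for regret.

Hiding a long random point behind a ball is the classical obstacle to approximating the diameter of a convex body from an oracle \citep{brieden}. Lemma~\ref{lem:cert} refines the corresponding $\sqrt{d/\log d}$ approximation factor in terms of $K$. Theorem~\ref{thm:lower} combines this geometry with information bounds, because the rewards can guide the oracle calls. \citet{hazankoren} prove lower bounds for optimization oracles in online learning.

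\section{Conclusions}

We determined how budget, confidence, and oracle calls trade off in FB BAI for linear bandits. The minimax result is tight up to constants and is attained by a simple algorithm. The instance-dependent result is tight up to the number of stages, but its running time is a polynomial of high degree, and a practical version remains to be found. Our lower bounds concern black-box access. They leave room for better exponents on particular arm sets whose structure is known.

\appendix

\section{Linear Model Proofs}
\label{app:lin}

We use three standard facts throughout the appendices.

\noindent\textbf{(F1) Gaussian concentration.} Let $N$ be a seminorm with Euclidean Lipschitz constant $L$. Then $\Pr(N(g)>\E N(g)+Lt)\le e^{-t^2/2}$. The median, mean, and $L^4$ norm of $N(g)$ are within universal factors of each other. For $m\ge2$, $\E\max_{j\le m}N(g_j)$ is within a universal factor of $\E N(g)+L\sqrt{\log m}$.

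\noindent\textbf{(F2) Talagrand's comparison} \citep[Theorems 8.5.5 and 8.6.1]{vershynin}. Suppose that $\ip z\xi$ is centered and $\|z\|_\Sigma^2$-sub-Gaussian for every $z\in\R^d$. For a finite set $Z$, with probability at least $1-2e^{-t^2}$,
\[
\max_{z\in Z}|\ip z\xi|\le C\Big(\E\max_{z\in Z}|\ip z{\Sigma^{1/2}g}|+t\max_{z\in Z}\|z\|_\Sigma\Big).
\]
Given the pulls of a stage, the least-squares error $\xi=\hat\theta-\theta_*$ satisfies the assumption with $\Sigma=2\sigma^2V^{-1}/n$.

\noindent\textbf{(F3) Data processing.} For any event $F$, $\mathrm{KL}(\PP\|\PP')\ge\PP(F)\log(1/\PP'(F))-\log2$.

\subsection{Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:rg} bounds the number of calls. Since $\zeta$ maximizes $\ip\cdot{\hat\theta}$, we have $\Delta_\zeta\le2\max_x|\ip x{\hat\theta-\theta_*}|$. Condition on a design that satisfies Lemma~\ref{lem:rg}. By (F2), with probability at least $1-2e^{-t^2}$,
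\[
\Delta_\zeta\le C\sigma\sqrt{d/B}\,\big(\sqrt k+t\sqrt{\kappa_m}\big).
\]
For a large constant $C'$, this is less than $\Delta$ when $B\ge C'\sigma^2dk/\Delta^2$ and $t^2=B\Delta^2/(C'\sigma^2d\kappa_m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inst}]
We show that each stage starts with
\begin{equation}\label{eq:inv}
|\hat\Delta_x-\Delta_x|\le(\eps+\Delta_x)/2\qquad\text{for all }x\in\X .
\end{equation}
This holds initially, because $\hat\Delta_x=0$ and $\Delta_x\le1=\eps$. It implies
\begin{equation}\label{eq:conseq}
\Delta_{\hat x}\le\eps,\qquad\hat\Delta_x\le2,\qquad
\tfrac12(\eps+\Delta_x)\le\eps+\hat\Delta_x\le\tfrac32(\eps+\Delta_x).
\end{equation}

\emph{Propagation.} Let $\hat\theta'$ be the new estimate, and suppose that
\begin{equation}\label{eq:success}
\psi_\X(\hat\theta'-\theta_*)\le1/12 .
\end{equation}
Then $e(x)=\ip{x-\hat x}{\hat\theta'-\theta_*}$ satisfies $|e(x)|\le(\eps+\Delta_x)/8$. The new estimated gaps are
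\[
\hat\Delta'_x=\Delta_x-e(x)+\max_y\big(e(y)-\Delta_y\big).
\]
The maximum lies in $[-\eps/8,\eps/8]$, where the lower end comes from $y=x_*$. So $|\hat\Delta'_x-\Delta_x|\le\eps/4+\Delta_x/8$, which gives \eqref{eq:inv} for $\eps/2$. If \eqref{eq:success} holds in all stages, then $\Delta_\zeta\le2^{-s}<\dmin$.

\emph{Probability of \eqref{eq:success}.} By \eqref{eq:conseq}, $\eps+\hat\Delta_x\ge(\Delta_{\hat x}+\Delta_x)/2$. So every spanning $S$ that contains $\hat x$ has $\psi_S(u)\le2\max_{z\in Z_S}\ip zu$. Let $A$ be the average of near-optimal designs for $\gamma(S)$ and $\rho(S)$. Monotonicity (Lemma~\ref{lem:convex}) and (F1) give $f_S(A)^2\le CH_m(S)$. We apply this with $S=\X$ and $S=Y$ in Lemma~\ref{lem:rw}. With probability at least $1-e^{-m}$, we get $f(V)^2\le CH$.

By (F1), the seminorm $\psi_\X(V^{-1/2}\,\cdot)$ has Gaussian mean at most $f(V)$ and Lipschitz constant at most $Cf(V)/\sqrt{\log m}$. By (F2), with probability at least $1-2e^{-t^2}$,
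\[
\psi_\X(\hat\theta'-\theta_*)\le C\sigma\sqrt{H/n}\,\big(1+t/\sqrt{\log m}\big).
\]
This gives \eqref{eq:success} when $n\ge C'\sigma^2H$ and $t^2=n\log m/(C'\sigma^2H)$. A union bound over the first failing stage proves the error bound. Lemma~\ref{lem:rw} bounds the number of calls.
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For small $c$, the condition $2\le d\le Q\le e^{ck}$ makes $k$, and hence $d$ and $Q$, larger than any fixed constant. In this proof, let
\[
n=d-1,\qquad p=\lfloor k/4\rfloor,\qquad M^2=\frac p{64\log Q},\qquad\tau=\frac{8\Delta}{M\sqrt n}.
\]
For small $c$, we have $4\le M\le\sqrt d$.

\emph{Visible arms.} Split the coordinates of $\R^n$ into $\lceil n/p\rceil\le2n/p$ blocks of size at most $p$. In each block, take a $1/2$-net of the unit sphere with at most $5^p$ points. Let $X_0$ be the union of these nets. By considering the block in which $u$ is longest,
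\begin{equation}\label{eq:inball}
\varphi_0(u):=\max_{x\in X_0}\ip xu\ge\sqrt{\frac p{8n}}\,\|u\|\qquad\text{for all }u\in\R^n .
\end{equation}
The visible arms are $\{0,1\}\times X_0\subset\R^d$. Fix an oracle for them.

\emph{Hidden arms.} Let $g\sim\mathcal N(0,I_n)$, and let $R$ be an independent uniform orthogonal matrix. Set $v=Mg/\sqrt n$. We add the arm $(0,v)$ and the $2n$ arms $(1,\pm MRe_i)$. There are at most $2d\,5^p+2d\le e^k\le K$ arms. The true oracle answers like the visible one, unless a hidden arm is strictly better. The parameter is
\[
\theta_*=(-50\sqrt d\Delta,\ \tau g).
\]
The family consists of the instances with $r:=\|g\|/\sqrt n\in[1/2,2]$. Call this event $\mathcal G$. It has probability at least $7/8$.

On $\mathcal G$, the arm $(0,v)$ has mean $8\Delta r^2\in[2\Delta,32\Delta]$. A visible arm $(0,x)$ has mean at most $2\Delta r$ in absolute value, so its gap is in $[\Delta,36\Delta]$. An arm $(1,y)$ has mean within $16\Delta$ of $-50\sqrt d\Delta$, so its gap is in $[\sqrt d\Delta,100\sqrt d\Delta]$. Thus $x_*=(0,v)$ and the gaps are as claimed.

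\emph{Coupling.} Run the algorithm with the visible oracle and with rewards from $\theta_*$. Let $\PP$ be the joint law of $(g,R)$ and the transcript, which includes the random seed. Let $F$ be the event that some query $(u_0,u)$ has $\ip yu>\varphi_0(u)$ for some $y\in\{v,\pm MRe_1,\dots,\pm MRe_n\}$. Outside $F$, the run coincides with the run on the true oracle, and $x_*$ is never produced. Hence
\begin{equation}\label{eq:coupling}
\PP(\mathcal G\setminus F)\le\delta .
\end{equation}
For a fixed $u$, the Gaussian and spherical tail bounds together with \eqref{eq:inball} give $\Pr(\ip yu>\varphi_0(u))\le e^{-p/(16M^2)}=Q^{-4}$ for each such $y$. So if $(g,R)$ has its prior law and is \emph{independent} of the transcript, then $F$ has probability at most $2dQ\cdot Q^{-4}\le1/Q$.

\emph{Two changes of measure.} Let $I=B\tau^2/(2\sigma^2)$. We compare $\PP$ with two laws under which this independence holds.

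The first is the product of the marginals of $\PP$. Given the past, $g$ is Gaussian with covariance at most $I_n$, and every pulled arm has a second component of unit length. So each reward carries at most $\frac12\log(1+\tau^2/\sigma^2)$ nats about $g$. The visible oracle carries none, and $R$ is independent of both $g$ and the transcript. The mutual information is therefore at most $I$. By \eqref{eq:coupling}, $\PP(F)\ge5/8$, so (F3) gives
\[
I\ge\tfrac58\log Q-\log2\ge\tfrac12\log Q .
\]

The second is the law $\PP_0$ under which the rewards come from $(-50\sqrt d\Delta,0)$. Let $x_t\in X_0$ be the second component of the $t$-th pull. Under $\PP_0$, it is independent of $g$. By the chain rule,
\[
\mathrm{KL}(\PP_0\|\PP)=\E_0\sum_t\frac{\tau^2\ip{x_t}g^2}{2\sigma^2}\le I .
\]
Also $\PP_0(\mathcal G\setminus F)\ge3/4$. So \eqref{eq:coupling} and (F3) give
\[
I\ge\tfrac34\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta).
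\]

Together, $I\ge\frac16\log(Q/\delta)$. Since $B=\sigma^2M^2nI/(32\Delta^2)$, this proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Theorem~\ref{thm:lower} is the lower bound. For the upper bound, use Theorem~\ref{thm:upper} with $m=\lfloor\sqrt Q\rfloor$. By the assumption on $Q$, at most $Q$ calls are made, the last term of \eqref{eq:upper} is at most $\delta/2$, and $\kappa_m\le Ck/\log Q$. The requirement $B\ge Cd$ is absorbed because $\Delta\le\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inst}]
Put weight $1/2$ on $x_*$ and spread the rest evenly over the arms $(1,\pm MRe_i)$. Then $V\succeq\frac12x_*x_*\T$ and $V\succeq\frac12\mathrm{diag}(1,M^2I_n/n)$. So $\|x\|^2_{V^{-1}}$ is at most $2$ for $x_*$, at most $2n/M^2$ for the other arms with first coordinate $0$, and at most $2d$ for the arms with first coordinate $1$. The last group has gaps at least $\sqrt d\Delta\ge M\Delta$. Hence $\rho^*\le Cd/(M^2\Delta^2)$, and $M^2\ge c\kappa_Q$.

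It follows that $dk/(\Delta^2\log Q)\ge c\kappa_Q^2\rho^*$ and $\kappa_QH_Q(\X)\le5\kappa_Qk\rho^*\le Cdk/\Delta^2$. Finally, by the Kiefer--Wolfowitz theorem, every spanning $S$ has a design with $\max_{x\in S}\|x\|^2_{V^{-1}}=d$. So $\rho(S)\le4d/\Delta^2$ and $H_Q(S)\le Cdk/\Delta^2$.
\end{proof}

\subsection{Combinatorial Setting}

\begin{proof}[Proof of Proposition~\ref{prop:comb}]
(a) Designs are now supported on $e_1,\dots,e_d$. Run \RW\ with $V_0=I/d$, and list exactly these $d$ vectors in every round. The termination argument of Lemma~\ref{lem:rw} is unchanged. At termination, every measurement vector has score at most $5$, in the notation of that proof. So its part (a) holds with $\tau=5$, that is, without $\kappa_m$. The proof of Theorem~\ref{thm:inst} then applies with $H\le C(\gamma^*+\rho^*\log m)$. Take $m=m_0+d+\lceil2s/\delta\rceil$.

(b) Identify candidates with subsets of $[d]$, and write $u(S)=\sum_{i\in S}u_i$. The visible candidates are all sets of size at most $q$ or at least $a^2$. We add one uniformly random set $v$ of size $a$. Let $\theta_*$ be $1$ on $v$ and $-1$ elsewhere. Then $v$ is the best candidate and $\Delta_S=|S\triangle v|$.

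The vectors $(v-S)/\Delta_S$ lie in the unit $\ell_1$ ball, so the uniform design gives $\gamma^*\le Cd\log d$. The average of the uniform designs on $v$ and on $[d]$ gives
\[
\frac{\|v-S\|^2_{V^{-1}}}{\Delta_S^2}\le\frac{2a|v\setminus S|+2a^3|S\setminus v|}{|S\triangle v|^2}\le Cqa .
\]
Here we used that $|S\triangle v|\ge a/2$, and that $|S\setminus v|$ is at most $q$ or at least $a^2/2$. This bounds $\rho^*$.

Next we show that $v$ is hard to find. Fix a query $u$, and let $\varphi_0$ be its best visible value. If no set has value above $\varphi_0$, the query cannot reveal $v$. Otherwise, let $U$ be a largest set with $u(U)>\varphi_0$. It is not visible, so $|U|<a^2$. Suppose that $u(v)>\varphi_0$. The maximality of $U$ gives $u(v\setminus U)\le0$. Hence $u(v\cap U)>\varphi_0$, which forces $|v\cap U|>q$. This has probability at most $\binom aq(a^2/d)^q\le1/q!$.

Now use the coupling from the proof of Theorem~\ref{thm:lower}. Let $\PP_0$ be the law under which all coordinates have mean $-1$. Under $\PP_0$, the set $v$ is neither revealed nor returned with probability at least $1-Q/q!-1/\binom da\ge3/4$. Under $\PP$, this event has probability at most $\delta$. Also $\mathrm{KL}(\PP_0\|\PP)\le2Ba/d=2B/a^2$. By (F3), $2B/a^2\ge\frac14\log(1/\delta)$.
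\end{proof}

\section{GLM Proofs}
\label{app:glm}

\begin{proof}[Proof of Theorem~\ref{thm:glm}]
The number of pulls is at most $B/2+p\le B$. The matrix $V_B=\sum_xn_xxx\T$ satisfies $V_B\succeq BV/4$, and $n_x\ge B/(4p)$.

The function $\ell$ is $(1/\cmin)$-Lipschitz, and $\ell'$ is $(c_2/\cmin^3)$-Lipschitz. Write $\ell(\bar y_x)-\ip x{\theta_*}=\xi_x+\beta_x$, where $\beta_x$ is the mean. By the first Lipschitz bound, the $\xi_x$ are independent, centered, and $C\sigma^2/(\cmin^2n_x)$-sub-Gaussian. So their contribution to $\hat\theta-\theta_*$ satisfies (F2) with $\Sigma=C\sigma^2V^{-1}/(\cmin^2B)$.

By Taylor's theorem, $|\beta_x|\le c_2\sigma^2/(2\cmin^3n_x)$. For any arm $z$, the Cauchy--Schwarz inequality gives
\[
\Big|\sum_xn_x\beta_x\,z\T V_B^{-1}x\Big|
\le\|z\|_{V_B^{-1}}\Big(\sum_xn_x\beta_x^2\Big)^{1/2}
\le\|z\|_{V_B^{-1}}\frac{c_2\sigma^2p}{\cmin^3\sqrt B}
\le\frac\sigma\cmin\|z\|_{V_B^{-1}} .
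\]
On the event of Lemma~\ref{lem:rg}, this is at most $C(\sigma/\cmin)\sqrt{dk/B}$, because $\kappa_m\le Ck$. The proof of Theorem~\ref{thm:upper} now applies with $\sigma/\cmin$ in place of $\sigma$.
\end{proof}

\section{Randomized Frank--Wolfe Designs}
\label{app:design}

The next two proofs use only the following property of the oracle. Appendix~\ref{app:regret} relies on this.
\begin{equation}\label{eq:weak}
\Or(u)\in\X\qquad\text{and}\qquad\max_{x\in\X}\ip xu\le2|\ip{\Or(u)}u| .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Let $Y=\{x\in\X:\|x\|_\Sigma\le r\}$. The variable $\max_{y\in Y}|\ip yu|$ is an $r$-Lipschitz seminorm of a standard Gaussian vector. Its mean is at most $r\min\{\sqrt{2\log(2K)},\sqrt d\}\le2r\sqrt k$. By \eqref{eq:weak} and (F1),
\begin{equation}\label{eq:tail}
\Pr\Big(\max_{x\in\X}\ip xu>4r\sqrt k+2rt\Big)\le e^{-t^2/2}+m^{-1/2}.
\end{equation}
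For $t=2$, the right side is below $1/4$. Since $u$ is symmetric, the median of $\max_x|\ip xu|$ is at most $4r\sqrt k+4r\le Cr\sqrt k$. By (F1), the first claim follows.

For $t=\sqrt{\log m}$, the right side of \eqref{eq:tail} is $2m^{-1/2}\le1/5$. The upper $2m^{-1/2}$-quantile of $\mathcal N(0,1)$ is at least $c\sqrt{\log m}$. Since $\ip xu\sim\mathcal N(0,\|x\|^2_\Sigma)$, every arm satisfies $c\|x\|_\Sigma\sqrt{\log m}\le4r\sqrt k+2r\sqrt{\log m}$. This is the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rg}]
Since $\X$ spans $\R^d$, we have $\ip{b_i}{u_i}\ne0$. Let $L$ be the matrix with rows $u_i\T/\ip{b_i}{u_i}$. Then $L[b_1,\dots,b_d]$ is triangular with unit diagonal, so initially $\det(LVL\T)=d^{-d}$. By \eqref{eq:weak}, $\|Lx\|_\infty\le2$ for all arms. So every design has $\tr(LVL\T)\le4d$, and hence $\det(LVL\T)\le4^d$. An update multiplies the determinant by
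\[
\Big(\frac d{d+1}\Big)^d\Big(1+\frac{\|x\|^2_{V^{-1}}}d\Big)\ge\frac5e>\sqrt e .
\]
This bounds the number of updates.

Consider a round in which one draw reveals an arm with $\|x\|^2_{V^{-1}}>4d$ with probability above $m^{-1/2}$. The routine stops in this round with probability at most $(1-m^{-1/2})^m\le e^{-\sqrt m}$. Take a union bound over the rounds, and apply Lemma~\ref{lem:cert} with $\Sigma=V^{-1}$ and $r=2\sqrt d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
(a) Two positive definite matrices can be diagonalized by one congruence. So the segment between them has the form $V_t=L\,\mathrm{diag}(a(t))L\T$, where each $a_i(t)$ is positive and affine. Define
\[
\Phi(b)=\E\max_j\psi_S\big(L^{-\top}\mathrm{diag}(b)g_j\big).
\]
Then $f_S(V_t)=\Phi(a_1(t)^{-1/2},\dots,a_d(t)^{-1/2})$. The function $\Phi$ is convex and is even in each coordinate. So it is nondecreasing in each coordinate on the positive orthant. Each $a_i(t)^{-1/2}$ is convex, which proves convexity. The same representation proves monotonicity. Homogeneity is immediate.

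(b) Change coordinates so that $V=I$, and let $A_t=I+tE$. Then $f(A_t)$ is the mean of $\Psi(G)$ when the columns of $G$ are drawn from $\mathcal N(0,A_t^{-1})$. The derivative in $t$ of the log-density of $G$ is
\[
S_t=\tfrac m2\tr(A_t^{-1}E)-\tfrac12\tr(EGG\T).
\]
Differentiating under the integral gives $\frac d{dt}f(A_t)=\E_t[\Psi S_t]$ and $\frac{d^2}{dt^2}f(A_t)=\E_t[\Psi(S_t^2+S_t')]$. At $t=0$, the first derivative is $-\frac12f(I)\tr(WE)$. By part (a), monotonicity gives $W\succeq0$, homogeneity gives $\tr W=1$, and convexity gives the left inequality.

Let $E_t=A_t^{-1/2}EA_t^{-1/2}$. Then $S_t'=-\frac m2\|E_t\|_F^2\le0$, and $S_t$ is distributed as $-\frac12\sum_j(g_j\T E_tg_j-\tr E_t)$. This is a weighted sum of independent centered $\chi^2_1$ variables, so its $L^4$ norm is at most $C\sqrt m\|E_t\|_F$. By the Cauchy--Schwarz inequality and (F1), the second derivative is at most $Cm\|E_t\|_F^2f(A_t)$. For $\|E\|_F\le1/2$ and $t\in[0,1]$, we have $\|E_t\|_F\le2\|E\|_F$ and $f(A_t)\le\sqrt2f(I)$. Taylor's theorem gives the right inequality.
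\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rw}]
\emph{Computing $x(G)$.} For a vector $u$, let $r(x)=\ip{x-\hat x}u/(\eps+\hat\Delta_x)$ and $a=\ip{\Or(u)-\hat x}u\ge0$. Then $\max_xr(x)\in[a/3,a/\eps]$. For $t\ge0$,
\[
(r(x)-t)(\eps+\hat\Delta_x)=\ip{x-\hat x}{u+t\hat\theta}-t\eps .
\]
So some arm has $r(x)\ge t$ if and only if $\Or(u+t\hat\theta)$ does. Thus $\lceil\log_2(3/(\eps\eta))\rceil$ bisection steps on $[0,a/\eps]$ find an arm within a factor of $1-\eta$ of the maximum. Doing this for the $2m$ vectors $\pm V^{-1/2}g_j$ yields $x(G)$ and a value $\tilde\Psi\in[(1-\eta)\Psi,\Psi]$.

\emph{Computing $\hat W$.} By (F1), $\tilde\Psi$ and the entries of $\tilde\Psi\cdot(GG\T-mI)$ have second moments at most $Cmf(V)^2$. Using $\tilde\Psi$ in place of $\Psi$ changes their means by at most $C\eta\sqrt mf(V)$. So the median of means over $m^C$ draws estimates $f(V)$ and all entries of $f(V)W$ to within $m^{-5}f(V)$, with probability at least $1-e^{-m^2}$. Let $\hat W$ be the ratio of these estimates, projected on the positive semidefinite cone. Then $\|\hat W-W\|_F\le m^{-3}$. These two steps and the cap on the rounds bound the cost.

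\emph{The good event.} In any round, let $Y=\{x\in\X:\|x\|_\Sigma\le2\}$. A distribution with mass above $\eta$ outside $Y$ yields $m^{20}$ draws inside $Y$ with probability at most $e^{-m^2}$. By Lemma~\ref{lem:rg} and a union bound over the rounds, the following hold with probability at least $1-e^{-m}$.
\begin{itemize}
\item All arms have $\|x\|^2_{V_0^{-1}}\le Cd^2\le m^3/2$.
\item All rounds have $\|\hat W-W\|_F\le m^{-3}$.
\item In a round without an update, each of $\Or(\Sigma^{1/2}g)$ and $x(G)$ lies outside $Y$ with probability at most $\eta$.
\end{itemize}
We work on this event. In a given round, change coordinates by $x\mapsto V^{-1/2}x$, so that $V=I$ and $\Sigma=\hat W$. Since $V\succeq V_0/2$, all arms now have $\|x\|^2\le m^3$. Hence the \emph{score} $x\T Wx$ is within $1$ of $\|x\|^2_\Sigma$.

\emph{Termination.} An update replaces $I$ by $I+E$, where $E=\frac\alpha2(xx\T-U)$ and $\|E\|_F\le\alpha m^3$. The score of $x$ is at least $3$, and $U\preceq2I$. So $\tr(WE)\ge\alpha/2$. By Lemma~\ref{lem:convex}, the update multiplies $f$ by at most $1-\alpha/4+Cm^7\alpha^2\le1-\alpha/8$. Every design is at most $m^3V_0$, so $f$ never drops below $m^{-3/2}f(V_0)$. There are therefore at most $12m^8\log m<m^9$ updates, and the last round has no update. From now on, we consider that round. Its set $Y$ contains $\hat x$ and the support of $V_0$, so it is spanning.

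\emph{Part (a).} By Lemma~\ref{lem:cert} with $r=2$, all scores are at most $\tau=C\kappa_m$. So every design $A$ has $\tr(W(A/\tau-I))\le0$. By Lemma~\ref{lem:convex}, $f(I)\le f(A/\tau)=\sqrt\tau f(A)$.

\emph{Part (b).} When $x(G)\in Y$, restricting the arms to $Y$ loses at most a factor of $1-\eta$ in $\Psi(G)$. By the Cauchy--Schwarz inequality and (F1),
\[
f_Y(I)\ge(1-C\sqrt\eta)f(I)=(1-C\alpha/m)f(I).
\]
Let $A$ be an invertible design on $Y$, and let $E=A/5-I$. Scores in $Y$ are at most $5$, so $\tr(WE)\le0$. Also $\|E\|_F\le m^3$. By Lemma~\ref{lem:convex}(b),
\[
f_Y(I-\alpha E)\le f(I-\alpha E)\le(1+Cm^7\alpha^2)f(I)=(1+C\alpha/m)f(I).
\]
Since $f_Y$ is convex,
\[
\alpha f_Y(I+E)\ge(1+\alpha)f_Y(I)-f_Y(I-\alpha E)\ge\alpha(1-C/m)f(I).
\]
For large $m_0$, this gives $f(I)\le2f_Y(A/5)=2\sqrt5f_Y(A)$.
\end{proof}

\section{Cumulative Regret}
\label{app:regret}

\RG\ also applies to regret minimization, through the reweighting of \citet{zhu}.

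\begin{cor}
Let $\sigma=1$, let all gaps be at most $1$, and let $T\ge m_0+d$. There is an algorithm with $\mathrm{poly}(d,T)$ oracle calls and operations whose expected regret over $T$ rounds is $O(\sqrt{dT(k+\log T)})$.
\end{cor}

\begin{proof}
We use stages with $\eps=1,\frac12,\dots$ as in \OGE, until $T$ pulls are made. Assume \eqref{eq:inv}, and let $b_x=\eps+\hat\Delta_x\in[\eps,3]$.

We first build an oracle with property \eqref{eq:weak} for the set $\{x/\sqrt{b_x}:x\in\X\}$. Given $u$, let $a_0=\max_x\ip xu$. If $a_0\le0$, any arm will do. Otherwise, let the maximizer of $\ip xu/\sqrt{b_x}$ have $\ip xu=a$ and $b_x=b$. Then $a\in[a_0\sqrt{\eps/3},a_0]$. So a dyadic grid of $O(\log(2/\eps))$ multiples of $a_0$ contains some $t\in[a/(4b),a/(2b)]$. The arm $x=\Or(u+t\hat\theta)$ maximizes $\ip xu-tb_x$, and thus
\[
\ip xu\ge a-tb+tb_x\ge\frac a2+\frac{ab_x}{4b}\ge a\sqrt{\frac{b_x}{2b}} .
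\]
The best answer over the grid therefore satisfies \eqref{eq:weak}.

Run $\RG(T)$ on the reweighted set to get $\lambda$. Let $N=Cd(k+\log T)/\eps$. Pull each support arm $\lceil N\lambda_x/b_x\rceil$ times, pull $\hat x$ another $\lceil N/\eps\rceil$ times, and fit $\hat\theta'$ by least squares. Note that $\kappa_T\log T=k+\log T$. By Lemma~\ref{lem:rg} and (F2), with probability at least $1-T^{-2}$, all arms have $|\ip x{\hat\theta'-\theta_*}|\le\sqrt{\eps b_x}/24$. This implies \eqref{eq:success}, so \eqref{eq:inv} persists.

By \eqref{eq:conseq}, $\Delta_x\le2b_x$ and $\Delta_{\hat x}\le\eps$, so the stage has regret $O(N+d\log d)=O(N)$. A completed stage has $N/\eps\le T$, that is, $N=O(\sqrt{dT(k+\log T)})$. Since $N$ doubles from stage to stage, this also bounds the total regret. If no stage is completed, the regret is at most $\min\{T,O(N)\}$ with $\eps=1$, which satisfies the same bound. Failed stages add $O(1)$ in expectation.
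\end{proof}

\end{document}
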